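\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\Cc}{C_{\mathrm{clip}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[When scheduling is enough]{When scheduling is enough: the minimax tracking error of private learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The noise variances of private gradient descent can be chosen to keep the final model close to the one that noiseless training would produce. We ask whether any other private algorithm stays closer. For smooth, possibly nonconvex dynamics with a fixed horizon and arbitrary clipped gradients, we determine the local minimax tracking error under zero-concentrated differential privacy, with its exact constant as the dimension and the sample size grow. With full batches, the square-root allocation law attains it. Correlated noise, non-Gaussian noise, bias and hidden iterates therefore give no first-order improvement. In fixed dimension $d$ and for small budgets, the largest possible improvement is an explicit factor that is below $\pi/2$ and tends to $\pi/2$ with $d$. For public minibatches, the minimax error is the value of a concave program over decompositions of the identity, and a pilot run followed by one Gaussian correction attains it. A finite-sample bound covers models with more parameters than records.
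\end{abstract}

\maketitle

\section{Introduction}

Differentially Private Stochastic Gradient Descent (DP-SGD) clips each record's gradient and adds Gaussian noise at every step \cite{Abadi}. Under zero-Concentrated Differential Privacy (zCDP) the costs of the steps add up \cite{BS}, so a total budget can be divided among them in many ways. Biccari and Song \cite{BiSo} recently proposed to divide it so as to minimize the \emph{tracking error}, the mean squared distance between the final private iterate and the final noiseless iterate. They give an algorithm for this problem and show that its linearized version is solved by a square-root law.

The tracking criterion turns private training into the release of one statistic, the noiseless terminal iterate. It can therefore be applied to every private algorithm. Scheduled DP-SGD is a very small part of this class. Its noise is Gaussian, isotropic and independent across steps, and it pays for all iterates although only the last is wanted. We thus ask:
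\begin{quote}
\emph{can any private algorithm track noiseless training better than the best noise schedule, and if so by how much?}
\end{quote}
For full batches, we show that in high dimension none can. In fixed dimension and for small budgets, the gain is at most $\pi/2$. For public minibatches the gain can be large, and we compute it.

\subsection{Problem formulation and scope}

Let $D=(z_1,\dots,z_N)$ be a dataset. Fix an initial point in $\RR^d$, step sizes $\eta_t>0$ and public batches $B_t\subset\{1,\dots,N\}$ of size $b$, for $0\le t<T$. The training maps are
\[
g_t^D(\theta)=g_t^{\rm reg}(\theta)+\frac1b\sum_{i\in B_t}c_t(\theta,z_i),\qquad \|c_t(\theta,z)\|\le\Cc,
\]
where $c_t$ is a clipped gradient and $g_t^{\rm reg}$ does not depend on the data. Given perturbations $e=(e_0,\dots,e_{T-1})$, set
\begin{equation}\label{eq:dyn}
\theta^D_{t+1}(e)=\theta^D_t(e)-\eta_t\bigl(g_t^D(\theta^D_t(e))+e_t\bigr),\qquad \Theta(D)=\theta_T^D(0).
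\end{equation}
Put $\Delta=2\Cc/b$. DP-SGD with charges $q_t>0$ takes $e_t=\Delta\xi_t/\sqrt{2q_t}$, with independent $\xi_t\sim\mathcal N(0,I_d)$. It is $(\sum_tq_t)$-zCDP under replace-one adjacency, and its tracking error is
\[
J^D(q)=\E\|\theta_T^D(e)-\Theta(D)\|^2 .
\]

On a single dataset a constant output has no error, so algorithms must be compared on a neighborhood. The \emph{pattern} of an index $i$ is $\{t:i\in B_t\}$, and $\mathcal S$ is the family of nonempty patterns that occur. Fix a design dataset $D^0$, and let $\Dn$ consist of the datasets that differ from it in at most $n$ records of each pattern. For full batches, $\Dn$ is a Hamming ball. The \emph{local minimax risk} is
\begin{equation}\label{eq:risk}
\Risk=\inf_{\mathcal M}\ \sup_{D\in\Dn}\E\|\mathcal M(D)-\Theta(D)\|^2,
\end{equation}
where $\mathcal M$ ranges over all $\rho$-zCDP mechanisms. These may depend on $D^0$ and need not be unbiased, iterative or efficient.

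Our results have three restrictions. First, the horizon is fixed while the batch size grows. The leading constants in our comparisons do not depend on $T$, but the remainders may grow exponentially with it. Second, batches are public, so amplification by secret sampling is not considered. Third, as in the privacy analysis of DP-SGD, a record's gradients are constrained only by clipping. An algorithm written for a narrower class of records can do better.

\subsection{Related work and positioning}

Three lines of work bear on the question.

\subsubsection{Noise schedules and hidden iterates}
Hong, Wang and Zhou \cite{HWZ} obtain a schedule by minimizing an upper bound on the excess risk. Biccari and Song \cite{BiSo} optimize the tracking error itself. They note in their Section 3.2 that the sum of the charges may overstate the privacy cost of the last iterate. That is the subject of amplification by iteration \cite{FMTT,AT,BSA}, which bounds the privacy loss of a given noisy iteration over a class of losses. These works optimize or analyze noisy gradient descent. We compare it, on each instance, with all mechanisms.

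\subsubsection{Correlated noise}
Matrix factorization mechanisms correlate the noise across steps and can improve substantially on DP-SGD \cite{CMRT,CDP}; see the survey \cite{Pil}. Participation patterns come from \cite{CMRT}. Optimality in this literature is usually relative to other factorizations of a fixed linear workload. Within that class, it is a familiar observation that correlation brings little when batches are full.

\subsubsection{Lower bounds for private estimation}
For mean estimation, Gaussian noise with a well-chosen covariance is optimal up to constant or logarithmic factors, both in large samples \cite{ENU} and among unbiased mechanisms \cite{NT}. Lower bounds through Gaussian width appear in \cite{KN}. The closest results with sharp constants that we know are the following two. Wei, Bienstock and Polychroniadou \cite{WBP} prove that Gaussian noise is asymptotically optimal in high dimension among additive $(\varepsilon,\delta)$-private mechanisms for a Euclidean ball, and leave non-additive mechanisms open. Takakura \cite{Tak} finds the exact value of a risk like \eqref{eq:risk} for scalar moments under pure privacy. Table~\ref{tab:rel} summarizes the comparison.

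\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Target & Competing algorithms & Precision\\
\midrule
\cite{BiSo} & nonlinear training & noise schedules & exact when linearized\\
\cite{CMRT} & linear workload & factorizations & exact program\\
\cite{NT} & mean over a bounded set & unbiased & constant factor (zCDP)\\
\cite{WBP} & query with $\ell^2$ sensitivity & additive noise & exact constant\\
\cite{Tak} & scalar moments & all & exact constant\\
This paper & nonlinear training & all & exact constant\\
\bottomrule
\end{tabular}
\medskip
\caption{Optimality results and the classes in which they hold.}\label{tab:rel}
\end{table}

Several of our tools are known. The square-root law is the minimum-trace formula for a standard family of ellipsoids enclosing a sum of ellipsoids \cite{DWP}. The factor $\pi/2$ is that of the semidefinite Grothendieck inequality \cite{Nes,BOV}. It was applied to such sums in \cite{BN}, and to sensitivity and covariance computations in \cite{CMRT,NT}. Our hard records are gradient canaries \cite{Nasr}, and the correlation arguments follow the fingerprinting method \cite{BUV,DSSUV}.

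\subsection{Main contributions}
\begin{itemize}
\item[1.] \emph{The exact minimax tracking error.} We define an explicit quantity $W$ from the Jacobians of the training dynamics and the batches. For every fixed $\rho$, we prove that $\Risk/W\to1$ when $1\ll d\ll n\ll b$ (Theorem~\ref{thm:high}).
\item[2.] \emph{Bounds in every dimension.} For fixed $d$ we find the smallest possible value of $\Risk/W$ as $\rho\to0$ (Theorem~\ref{thm:fixed}). A finite-sample bound needs only $n\gg\sqrt{d/\rho}$, which is the optimal radius (Theorem~\ref{thm:finite}).
\item[3.] \emph{The optimality of scheduling.} With full batches in high dimension, the optimal schedule is asymptotically minimax and its composition certificate is tight for the last iterate. It can be selected privately at negligible cost. With minibatches we find the worst-case loss of scheduling exactly (Section~\ref{sec:cons}).
\end{itemize}

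\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|e|=\sum_t\|e_t\|$. A mechanism is $\rho$-zCDP if its output laws on datasets differing in one record have R\'enyi divergence $\mathfrak D_\alpha\le\alpha\rho$ for all $\alpha>1$. Their Kullback--Leibler divergence $\KL$ is then at most $\rho$. A divergence between random variables is that between their laws. All maps are measurable, and $x\ll y$ means $x/y\to0$.

\subsection{Organization}
Section~\ref{sec:model} gives the assumptions and evaluates the best schedule. Section~\ref{sec:minimax} determines the minimax risk, and Section~\ref{sec:cons} compares the two. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Training model and scheduled noise}\label{sec:model}

\subsection{Analytical assumptions}

Write $g_t=g_t^{D^0}$ and $\bar\theta_t=\theta_t^{D^0}(0)$. Fix $L,r>0$, and let $U_t$ be the closed ball of radius $r$ around $\bar\theta_t$. We call $T$, $(\eta_t)$, $\Cc$, $L$ and $r$ the \emph{structural parameters}. The letter $K$ denotes constants, at least one, that depend only on them and may change from line to line. In particular $K$ does not depend on $d,N,b,n$ or $\rho$. The following assumptions hold throughout.

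\begin{itemize}
\item[(A1)] \emph{Lipschitz maps.} The map $g_t^{\rm reg}$ is $L$-Lipschitz on $\RR^d$, and each $c_t(\cdot,z)$ is $L$-Lipschitz on $U_t$.
\item[(A2)] \emph{Smooth design model.} The map $g_t$ has an $L$-Lipschitz Jacobian on $U_t$.
\item[(A3)] \emph{Probe records.} For each $v=(v_t)$ with $\|v_t\|<\Cc$ there is a record $z$, depending measurably on $v$, with $c_t(\cdot,z)\equiv v_t$ on $U_t$ for all $t$.
\item[(A4)] \emph{Sizes.} Each pattern in $\mathcal S$ is shared by at least $n$ indices, and $\sqrt{d/\rho}\le n\le b/K_0$. Here $K_0\ge4$ depends only on the structural parameters and is fixed in the proof of Lemma~\ref{lem:lin}.
\end{itemize}
Limits are taken along arbitrary sequences of instances with fixed structural parameters.

\begin{remark}
No convexity or contraction is assumed. The linear losses $\ell_t(\theta,z)=\ip{z_t}{\theta}$ provide the records in (A3), under either hard clipping or the smooth clipping of \cite{BiSo}. If the balls $U_t$ are disjoint, smooth cutoffs join these linear pieces into one loss that does not depend on $t$. The design dataset need not contain any probe.
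\end{remark}

\subsection{Linearization and the square-root law}

Define
\[
A_t=I_d-\eta_t\nabla g_t(\bar\theta_t),\qquad P_t=A_{T-1}\cdots A_{t+1},\qquad M_t=\eta_t\Delta P_t,\qquad s_t=\|M_t\|_F,
\]
with $P_{T-1}=I_d$. The matrix $M_t$ carries a perturbation at step $t$ to the final model. We also set
\[
\epsilon=\sqrt{n/b},\qquad \sigma=\Delta\sqrt{d/\rho},
\]
so that $\epsilon\le1/2$ and $\sigma\le K\epsilon^2$ by (A4).

\begin{lemma}\label{lem:lin}
For every $D\in\Dn$ we have $\|\theta_t^D(0)-\bar\theta_t\|\le\min\{K\epsilon^2,r/2\}$. Moreover, for every $e$,
\[
\Bigl\|\theta_T^D(e)-\Theta(D)+\sum_t\eta_tP_te_t\Bigr\|\le K(\epsilon^2+|e|)\,|e| .
\]
\end{lemma}

The linearized tracking error is $F(q)=\sum_ts_t^2/(2q_t)$. By the Cauchy--Schwarz inequality, its infimum under $\sum_tq_t=\rho$ is
\begin{equation}\label{eq:V}
V=\frac1{2\rho}\Bigl(\sum_ts_t\Bigr)^2,
\end{equation}
corresponding to $q_t\propto s_t$. This is the square-root law of \cite[Section 4.4]{BiSo}. It also describes the nonlinear problem on the simplex $Q=\{q:q_t\ge\epsilon\rho/T,\ \sum_tq_t=\rho\}$.

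\begin{proposition}\label{prop:sched}
If $q_t\ge\epsilon\rho/T$ for all $t$, then
\begin{equation}\label{eq:JF}
\sup_{D\in\Dn}\bigl|J^D(q)^{1/2}-F(q)^{1/2}\bigr|\le K\epsilon\sigma .
\end{equation}
Let $q^\star$ be either a minimizer of $J^{D^0}$ over $Q$ or the schedule $q_t^\star=(1-\epsilon)\rho s_t/\sum_js_j+\epsilon\rho/T$. Then $|J^D(q^\star)-V|\le K\epsilon V$ for all $D\in\Dn$.
\end{proposition}

\section{The local minimax risk}\label{sec:minimax}

The quantity that governs \eqref{eq:risk} is
\begin{equation}\label{eq:W}
W=\frac1{2\rho}\max\Bigl\{\sum_{S\in\mathcal S}\Bigl(\sum_{t\in S}\|G_S^{1/2}M_t\|_F\Bigr)^2:\ G_S\succeq0,\ \sum_{S\in\mathcal S}G_S=I_d\Bigr\}.
\end{equation}
The matrices $G_S$ divide the directions of parameter space among the patterns. Each pattern is then charged the square-root cost \eqref{eq:V} of its own steps in its own directions. Taking one $G_S$ equal to $I_d$, and using Minkowski's inequality for the upper bound, gives
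\begin{equation}\label{eq:order}
\frac{\sigma^2}{K}\le\frac1{2\rho}\max_{S\in\mathcal S}\Bigl(\sum_{t\in S}s_t\Bigr)^2\le W\le V\le K\sigma^2 .
\end{equation}
The first inequality holds because $s_{T-1}=\eta_{T-1}\Delta\sqrt d$. With full batches there is one pattern, and $W=V$.

\subsection{A pilot run and one correction}

Call a matrix $\Sigma\succeq0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\Bigl(\sum_{t\in S}\|M_t^\top y\|\Bigr)^2\le2\rho\,y^\top\Sigma y\qquad\text{for all }y\in\RR^d,\ S\in\mathcal S .
\end{equation}
The following mechanism is a private version of the classical one-step estimator.
\begin{itemize}
\item[1.] Run DP-SGD with charges $\epsilon\rho/T$, and keep its iterates $\hat\theta_0,\dots,\hat\theta_T$.
\item[2.] Draw an independent $\xi\sim\mathcal N(0,\Sigma/(1-\epsilon))$ and release
\begin{equation}\label{eq:corr}
\hat\theta_T+\sum_tP_t\bigl(\hat\theta_t-\eta_tg_t^D(\hat\theta_t)-\hat\theta_{t+1}\bigr)+\xi .
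\end{equation}
\end{itemize}
The sum cancels the noise of the pilot run to first order, and $\xi$ protects the gradients used in the cancellation.

\begin{proposition}\label{prop:upper}
If $\Sigma$ is admissible, this mechanism is $\rho$-zCDP and has risk at most $(1+K\epsilon)\Tr\Sigma$ on $\Dn$. There is an admissible $\Sigma$ with $\Tr\Sigma=W$. Hence $\Risk\le(1+K\epsilon)W$.
\end{proposition}

\subsection{The exact constant in high dimension}

Our main result is that no mechanism improves on this bound.

\begin{theorem}\label{thm:high}
Fix $\rho>0$. If $d\to\infty$, $d/n\to0$ and $n/b\to0$, then $\Risk/W\to1$.
\end{theorem}

To see the idea, consider full batches. We insert $n$ records, each of which pushes the final model as far as it can along its own Gaussian direction. The error of the mechanism may depend on these directions in any way. However, it is a single vector in $\RR^d$, and $n\gg d$, so its projections on the $n$ directions have a nearly Gaussian empirical law. Reversing one record is therefore as easy to detect as a shift of a Gaussian variable. The privacy constraint then bounds the variance from below, with the correct constant.

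\subsection{The sharp factor in fixed dimension}

For $u$ uniform on the unit sphere of $\RR^d$, let
\[
c_d=d\,(\E|u_1|)^2=\frac d\pi\Bigl(\frac{\Gamma(d/2)}{\Gamma((d+1)/2)}\Bigr)^2 .
\]
Thus $c_1=1$, $c_2=8/\pi^2$ and $c_3=3/4$. In general $c_d>2/\pi$, and $c_d\to2/\pi$.

\begin{theorem}\label{thm:fixed}
Fix $d$ and $\rho$, and let $n\to\infty$ with $n/b\to0$.
\begin{itemize}
\item[(i)] $\liminf\Risk/W\ge c_d\,\rho/(e^\rho-1)$.
\item[(ii)] If the matrices $M_tM_t^\top$ commute, then $\liminf\Risk/W\ge\rho/(e^\rho-1)$.
\item[(iii)] For each $c>c_d$ there is a full-batch problem with unit step sizes, linear losses and convex quadratic regularizers such that $\limsup\Risk/W\le c$ for every $\rho$.
\end{itemize}
\end{theorem}

So $c_d$ is the exact worst case as $\rho\to0$. Part (ii) applies whenever $\nabla g_t(\bar\theta_t)$ is a fixed symmetric matrix. The horizon in (iii) depends on $d$ and $c$, so there is no conflict with Theorem~\ref{thm:high}.

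\subsection{Finite samples}

Theorem~\ref{thm:high} needs more records than parameters. The next bound does not.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C_0$ such that, with $\psi=\min\{4,1+C_0\sqrt\rho\}$ and $\kappa=\min\{1,K/\sqrt d\}$,
\[
\sqrt{\frac{\Risk}{W}}\ \ge\ \frac{\max\{\sqrt{2/\pi},\,1-\kappa\}}{\sqrt\psi}-\kappa\sqrt{\frac\rho2}-2\Bigl(\frac d{\rho n^2}\Bigr)^{1/3}-K\frac nb .
\]
\end{theorem}

Suppose that $d\to\infty$ and $\sqrt{d/\rho}\ll n\ll b$. Then $\liminf\Risk/W\ge1/4$ for every fixed $\rho$, and $\Risk/W\to1$ if $\rho\to0$. The radius cannot be reduced. For $n\ll\sqrt{d/\rho}$, the constant output $\Theta(D^0)$ has risk at most $K(n/b)^2\ll\sigma^2$, by the first part of Lemma~\ref{lem:lin}, whose proof uses no lower bound on $n$.

\section{Consequences for privacy allocation}\label{sec:cons}

\subsection{Full batches}

Since $W=V$ when $b=N$, the preceding results answer the opening question.

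\begin{corollary}\label{cor:full}
Let $b=N$, let $q^\star$ be as in Proposition~\ref{prop:sched}, and put $J^\star=\sup_{D\in\Dn}J^D(q^\star)$.
\begin{itemize}
\item[(i)] In the regime of Theorem~\ref{thm:high}, $J^\star/\Risk\to1$. The same holds if $d\to\infty$, $\rho\to0$ and $\sqrt{d/\rho}\ll n\ll N$.
\item[(ii)] In the regime of Theorem~\ref{thm:fixed}, $\limsup J^\star/\Risk\le(e^\rho-1)/(c_d\rho)<\frac\pi2\,(e^\rho-1)/\rho$.
\item[(iii)] In the regime of Theorem~\ref{thm:high}, for each fixed $\rho'\in(0,\rho)$, the last iterate under $q^\star$ eventually fails to be $\rho'$-zCDP.
\end{itemize}
\end{corollary}

\begin{remark}
By (iii), an optimal schedule leaves no first-order gain to hidden-state accounting. The converse fails. Take linear losses, $\eta_t=1$ and $g_t^{\rm reg}(\theta)=(0,\theta_2,\dots,\theta_d)$. Under uniform charges, the first coordinate of the last iterate already has zCDP parameter exactly $\rho$, so better accounting cannot help. Yet the ratio of the tracking error to $V$ is $T(d+T-1)/(\sqrt d+T-1)^2$, which tends to $T$ as $d\to\infty$.
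\end{remark}

\subsection{Selecting the schedule without a design model}

The schedule $q^\star$ uses $D^0$. Private selection, in the sense of \cite[Section 2.2]{BiSo}, removes this dependence. One algorithm is then nearly minimax around all datasets that satisfy the assumptions.

\begin{proposition}\label{prop:adapt}
Fix $\nu\in(0,1)$. There is a $\rho$-zCDP algorithm that does not use $D^0$, selects a schedule and runs DP-SGD with it, and has risk at most $(1+o(1))V/(1-\nu)$ on $\Dn$ as $d\to\infty$ and $n/b\to0$.
\end{proposition}

\subsection{Public minibatches}

With minibatches, the additive certificate charges each record for steps in which it is absent. For $\rho$-zCDP it suffices that $\sum_{t\in S}q_t\le\rho$ for every $S\in\mathcal S$. Let $V_{\rm rec}$ be the infimum of $F$ under these per-record constraints.

\begin{proposition}\label{prop:mini}
For every sequence of batches,
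\[
V\le(N/b)^2\,W\qquad\text{and}\qquad V_{\rm rec}\le(N/b)\,W .
\]
Both are equalities if the $M_t$ are all equal and all records are used equally often. If $m$ disjoint batches are visited cyclically, the step size is constant and $\|A_t\|\le1$, then
\[
W=\frac1{2\rho}\bigl(s_{T-1}+s_{T-1-m}+s_{T-1-2m}+\cdots\bigr)^2 .
\]
\end{proposition}

By Theorem~\ref{thm:high}, the largest high-dimensional advantage of any mechanism over independent noise with per-record accounting is thus exactly $N/b$, the number of batches per epoch.

\section{Conclusion}\label{sec:concl}

In high dimension and large samples, the smallest tracking error compatible with $\rho$-zCDP is given by \eqref{eq:W}. With full batches it equals the value of the allocation problem of \cite{BiSo}, so choosing $T$ variances is as good as choosing among all private algorithms. With public minibatches, scheduling can be far from optimal, and one correction step closes the gap.

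Two constants remain undetermined at a fixed positive budget: the exact risk in fixed dimension, and the exact risk when $\sqrt d\ll n\lesssim d$. In the second case our bounds differ by the factor $\psi\le4$. Secret sampling of the batches, and remainder bounds suited to long horizons, are also open.

\appendix

\section{Auxiliary inequalities}

We use standard properties of divergences \cite{vEH}: data processing, convexity of $\mathfrak D_\alpha$ in its second argument, and joint convexity and weak lower semicontinuity of $\KL$.

\begin{lemma}\label{lem:width}
Let $M$ be a $d\times d$ matrix. If $\zeta$ is uniform on the sphere of radius $\sqrt d$, then $\E\|M^\top\zeta\|\ge\sqrt{c_d}\,\|M\|_F$. If $\zeta\sim\mathcal N(0,I_d)$, then $\Var\|M^\top\zeta\|\le\|M\|^2$ and
\[
\max\{\sqrt{2/\pi}\,\|M\|_F,\ \|M\|_F-\|M\|\}\le\E\|M^\top\zeta\|\le\|M\|_F .
\]
\end{lemma}

\begin{proof}
By rotation and scaling, assume that $MM^\top$ is diagonal with entries $p_i$ summing to one. Concavity gives $(\sum_ip_i\zeta_i^2)^{1/2}\ge\sum_ip_i|\zeta_i|$, so $\E\|M^\top\zeta\|\ge\E|\zeta_1|$ in both cases. The variance bound is the Gaussian Poincar\'e inequality. The remaining bounds follow from it and from $\E\|M^\top\zeta\|^2=\|M\|_F^2$.
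\end{proof}

The next lemma is the uncertainty relation of Hasegawa and Van Vu \cite{HV}. We include a proof.

\begin{lemma}\label{lem:tur}
If $\phi$ is real and square integrable and $\KL(\phi\,\|-\phi)\le\rho$, then $(\E\phi)^2\le\frac12(e^\rho-1)\Var\phi$.
\end{lemma}

\begin{proof}
Let $m$ be the average of the laws of $\phi$ and $-\phi$. Write these laws as $(1\pm s)\,dm$, and put $a=\int s^2dm\le1$. The divergence is the same in both directions, so averaging the two and applying Jensen's inequality gives
\[
\rho\ge2\int s\operatorname{artanh}s\,dm\ge2\sum_{k\ge1}\frac{a^k}{2k-1}\ge2\operatorname{artanh}a .
\]
Hence $(\E\phi)^2=(\int x\,s(x)\,dm)^2\le\tanh(\rho/2)\,\E\phi^2$, which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:channel}
Let $(\mathbb P_a)_{a\in\RR^d}$ be laws on $\RR^d$ with $\mathfrak D_\alpha(\mathbb P_a\|\mathbb P_{a'})\le\alpha\rho$ for all $a,a'$ and $\alpha>1$. If $\zeta\sim\mathcal N(0,I_d)$ and $Y\sim\mathbb P_\zeta$ is square integrable, then
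\[
\E\ip\zeta Y\le\sqrt{\psi\rho/2}\ (\E\|Y\|^2)^{1/2},\qquad\psi=\min\{4,1+C_0\sqrt\rho\},
\]
for an absolute constant $C_0\ge3$.
\end{lemma}

\begin{proof}
Let $\bar{\mathbb P}$ be the law of $Y$. By convexity $\mathfrak D_\alpha(\mathbb P_a\|\bar{\mathbb P})\le\alpha\rho$, so the mutual information of $\zeta$ and $Y$ is at most $\rho$. Under the product of the marginals, $\exp(\lambda\ip\zeta Y-\lambda^2\|Y\|^2/2)$ has mean one. The Donsker--Varadhan inequality gives $\lambda\E\ip\zeta Y\le\rho+\lambda^2\E\|Y\|^2/2$. Optimizing $\lambda$ proves the bound with $4$ in place of $\psi$.

For the other bound we may assume $\rho\le1$. Put $p_a=d\mathbb P_a/d\bar{\mathbb P}$. Symmetry and the Cauchy--Schwarz inequality give
\[
\E\ip\zeta Y=\frac12\,\E\!\int\ip\zeta y(p_\zeta-p_{-\zeta})\,d\bar{\mathbb P}\le\frac12(\E\|Y\|^2)^{1/2}\sup_a\Bigl(\int(p_a-p_{-a})^2d\bar{\mathbb P}\Bigr)^{1/2}.
\]
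Fix $a$, let $Z=p_a/p_{-a}$, and let $\E'$ denote expectation under $\mathbb P_{-a}$. The last integral equals
\[
\E'[(Z-1)^2p_{-a}]\le\E'(Z-1)^2+\bigl(\E'(Z-1)^4\bigr)^{1/2}\bigl(\E'(p_{-a}-1)^2\bigr)^{1/2}.
\]
Here $\E'(Z-1)^2\le e^{2\rho}-1$. Since $\int p_{-a}^2d\bar{\mathbb P}\ge1$, we also have $\E'(p_{-a}-1)^2\le\int p_{-a}^3d\bar{\mathbb P}-1\le e^{6\rho}-1$. Finally, $|Z-1|\le|\log Z|\max\{1,Z\}$ implies, for $\lambda>0$,
\[
\E'(Z-1)^4\le24\lambda^{-4}\,\E'(Z^{\lambda+4}+Z^{-\lambda})\le48\lambda^{-4}e^{\rho(\lambda+4)(\lambda+3)}.
\]
With $\lambda=\rho^{-1/2}$ this is $O(\rho^2)$. The integral is therefore at most $2\rho(1+C_0\sqrt\rho)$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
A batch contains at most $2^Tn$ altered records. So $g_t^D-g_t$ is bounded by $K\epsilon^2$ and is $K\epsilon^2$-Lipschitz on $U_t$. Since $g_t$ is $2L$-Lipschitz on $U_t$, induction gives $\|\theta_t^D(0)-\bar\theta_t\|\le K\epsilon^2$ as long as the earlier iterates lie in their balls. Choose $K_0$ so that this bound is at most $r/2$.

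Put $x=\theta_t^D(0)$. For every $y\in\RR^d$,
\[
\|g_t^D(x+y)-g_t^D(x)\|\le K\|y\|,\qquad\|g_t^D(x+y)-g_t^D(x)-\nabla g_t(\bar\theta_t)y\|\le K(\epsilon^2+\|y\|)\|y\| .
\]
For $\|y\|\le r/2$ this follows from (A1) and (A2). For $\|y\|>r/2$ it follows from the global bound $\|g_t^D(x+y)-g_t^D(x)\|\le L\|y\|+2\Cc$. Let $y_t=\theta_t^D(e)-\theta_t^D(0)$. The first inequality gives $\|y_t\|\le K|e|$. The second then gives $\|y_{t+1}-A_ty_t+\eta_te_t\|\le K(\epsilon^2+|e|)|e|$. Iterating proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sched}]
If $q_t\ge\epsilon\rho/T$, then $(\E|e|^4)^{1/4}\le K\sigma/\sqrt\epsilon$. The remainder in Lemma~\ref{lem:lin} thus has $L^2$ norm at most
\begin{equation}\label{eq:rem}
K(\epsilon^{3/2}\sigma+\sigma^2/\epsilon)\le K\epsilon\sigma .
\end{equation}
The linear term has second moment $F(q)$, which proves \eqref{eq:JF}. On $Q$ we have $F\ge V$, and the explicit schedule has $F\le V/(1-\epsilon)$. Applying \eqref{eq:JF} at $D^0$ shows that a minimizer of $J^{D^0}$ has $F^{1/2}\le(V/(1-\epsilon))^{1/2}+K\epsilon\sigma$. Applying it at $D$, and using $\sigma^2\le KV$, finishes the proof.
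\end{proof}

\section{Proofs of the results in Section \ref{sec:minimax}}

\subsection{Proofs: the upper bound}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Since $M_{T-1}=\eta_{T-1}\Delta I_d$, an admissible $\Sigma$ is positive definite and has trace at least $\sigma^2/K$. The pilot transcript is $\epsilon\rho$-zCDP. Given the transcript, replacing a record of pattern $S$ changes the mean of \eqref{eq:corr} by $x=\sum_{t\in S}M_tv_t$, where $\|v_t\|\le1$. Taking $y=\Sigma^{-1}x$ in \eqref{eq:adm} gives $x^\top\Sigma^{-1}x\le2\rho$. The second step is therefore $(1-\epsilon)\rho$-zCDP, and adaptive composition proves privacy on all datasets.

The output equals $\theta_T^D(e)+\sum_t\eta_tP_te_t+\xi$, where $e$ is the pilot noise. By \eqref{eq:rem}, its risk on $\Dn$ is at most $\Tr\Sigma/(1-\epsilon)+K\epsilon^2\sigma^2\le(1+K\epsilon)\Tr\Sigma$.

To construct $\Sigma$, define for $G\succeq0$
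\[
f_S(G)=\frac1{2\rho}\Bigl(\sum_{t\in S}\|G^{1/2}M_t\|_F\Bigr)^2=\inf\Bigl\{\sum_{t\in S}\frac{\Tr(GM_tM_t^\top)}{2q_t}:\ q_t>0,\ \sum_{t\in S}q_t=\rho\Bigr\}.
\]
This function is concave and positively homogeneous. Hence so is
\[
f(H)=\max\Bigl\{\sum_Sf_S(G_S):G_S\succeq0,\ \sum_SG_S=H\Bigr\}.
\]
Let $\Sigma$ be a supergradient of $f$ at the interior point $I_d$ of the semidefinite cone. Homogeneity gives $\Tr\Sigma=f(I_d)=W$ and $f(H)\le\Tr(\Sigma H)$ for all $H\succeq0$. In particular $f_S(yy^\top)\le y^\top\Sigma y$, which is \eqref{eq:adm}.
\end{proof}

\subsection{The random datasets}\label{app:prior}

The three lower bounds use one construction. Fix a $\rho$-zCDP mechanism with maximal risk $R$ on $\Dn$. By Proposition~\ref{prop:upper}, we need only consider $R\le K\sigma^2$. Fix a maximizer $(G_S)$ in \eqref{eq:W}. For each $S$, put $\widetilde M_t=G_S^{1/2}M_t$ and
\[
\Lambda_S=\sum_{t\in S}\|\widetilde M_t\|_F,\quad\lambda_S=\sum_{t\in S}\|\widetilde M_t\|,\quad h_S(w)=\sum_{t\in S}\|\widetilde M_t^\top w\|,\quad x_S(w)=\sum_{t\in S}\frac{\widetilde M_t\widetilde M_t^\top w}{\|\widetilde M_t^\top w\|},
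\]
with $0/0=0$. Then
\begin{equation}\label{eq:facts}
\sum_S\Lambda_S^2=2\rho W,\qquad\ip w{x_S(w)}=h_S(w),\qquad\|x_S(w)\|\le\lambda_S\le\min\{\Lambda_S,K\Delta\}.
\end{equation}

For each $S$, choose $n$ indices with that pattern and draw directions $w_i=\mu+\zeta_i$, $1\le i\le n$. The $\zeta_i$ are independent and have a common symmetric law with identity covariance. The vector $\mu$ is independent of them. These laws are specified in each proof, and different patterns use independent draws. Replace the $i$-th chosen record of $D^0$ by the probe with
\[
v_t=-\Cc\Bigl(1-\frac1b\Bigr)\frac{\widetilde M_t^\top w_i}{\|\widetilde M_t^\top w_i\|}\quad(t\in S),\qquad v_t=0\quad(t\notin S).
\]
Doing this for all patterns gives a random $D\in\Dn$. Let $Y$ be the output of the mechanism on $D$, and put
\[
X_S=G_S^{1/2}(Y-\Theta(D)),\qquad R_S=\E\|X_S\|^2,\qquad\text{so that}\quad\sum_SR_S\le R .
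\]

Now fix $S$. Let $D_{-i}$ be $D$ with the $i$-th probe of this pattern replaced by the probe with $v=0$. Set
\[
Y_i=G_S^{1/2}(Y-\Theta(D_{-i})),\qquad\phi_i=\ip{\zeta_i}{Y_i}.
\]
The noiseless trajectory of $D$ stays in the balls $U_t$, so $\Theta(D)=\theta_T^{D_{-i}}(v/b)$. Lemma~\ref{lem:lin} yields
\begin{equation}\label{eq:Yi}
Y_i=X_S+\tfrac12x_S(w_i)+\delta_i,\qquad\|\delta_i\|\le K\Delta\epsilon^2 .
\end{equation}

Condition on all draws other than $\zeta_i$. Then $D_{-i}$ is fixed and $\zeta_i$ determines one record. The conditional laws of $Y_i$ given $\zeta_i$ therefore satisfy the hypothesis of Lemma~\ref{lem:channel}. Write $\zeta_i$ as a uniform sign times an independent vector $\zeta_i'$ with the same law. Reversing the sign exchanges two of these conditional laws. By the chain rule and convexity,
\begin{equation}\label{eq:flip}
\KL\bigl((Y_i,\phi_i)\,\big\|\,(Y_i,-\phi_i)\bigr)\le\rho,
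\end{equation}
both conditionally on $\zeta_i'$ and unconditionally. Below, $j$ is an independent uniform element of $\{1,\dots,n\}$.

\subsection{Proofs: high dimension}

\begin{proof}[Proof of Theorem \ref{thm:high}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound take $\mu=0$ and $\zeta_i\sim\mathcal N(0,I_d)$. Measure outputs in units of $\sigma$, so that $\Delta=\sqrt{\rho/d}\to0$ while $R_S$ and $\Lambda_S$ stay bounded. From any subsequence extract a further one along which $\mathcal S$ is constant and all $R_S$ and $\Lambda_S$ converge. By \eqref{eq:order} and \eqref{eq:facts}, it suffices to show that $\Lambda^2\le2\rho\lim R_S$ for each $S$, where $\Lambda=\lim\Lambda_S$. We may assume $\Lambda>0$.

Write $X_S=\|X_S\|u$ with $\|u\|=1$, and put $\chi=\ip{\zeta_j}u$. Half-spaces in $\RR^d$ have Vapnik--Chervonenkis dimension $d+1$. The uniform law of large numbers \cite[Theorem 8.3.23]{Ver} therefore gives
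\[
\E\sup_{\|u'\|=1,\ s\in\RR}\Bigl|\frac1n\#\{i:\ip{\zeta_i}{u'}\le s\}-\Phi(s)\Bigr|=O\bigl(\sqrt{d/n}\bigr)\to0,
\]
where $\Phi$ is the standard normal distribution function. The supremum bounds the distance between $\Phi$ and the conditional distribution function of $\chi$ given $Y$ and all the directions. The variables $\|X_S\|$ are tight. Along a further subsequence, $(\|X_S\|,\chi)$ thus converges in law to a pair $(a,\gamma)$ in which $\gamma\sim\mathcal N(0,1)$ is independent of $a$. Fatou's lemma gives $\E a^2\le\lim R_S$.

Since $\lambda_S\le K\Delta\to0$, \eqref{eq:Yi} shows that $\|Y_j\|-\|X_S\|\to0$. It also gives
\[
\phi_j=\|X_S\|\chi+\tfrac12h_S(\zeta_j)+\ip{\zeta_j}{\delta_j}.
\]
By Lemma~\ref{lem:width}, $h_S(\zeta_j)$ is within $2\lambda_S$ of $\Lambda_S$ in $L^2$. The last term has $L^2$ norm at most $K\sqrt d\,\Delta\epsilon^2\to0$. Consequently $(\|Y_j\|,\pm\phi_j)$ converges in law to $(a,\pm(a\gamma+\Lambda/2))$.

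Given $a$, the second coordinates of these two limits have laws $\mathcal N(\pm\Lambda/2,a^2)$. The divergence between the limits is thus $\E[\Lambda^2/(2a^2)]$, which is infinite if $\Pr(a=0)>0$. By \eqref{eq:flip}, convexity and lower semicontinuity, it is at most $\rho$. Jensen's inequality gives $\Lambda^2\le2\rho\,\E a^2$, as required.
\end{proof}

\subsection{Proofs: fixed dimension}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Take $\mu=0$ and any law as in Appendix~\ref{app:prior} with $\|\zeta_i\|^2=d$. Since $h_S$ is even, $h_S(\zeta_i)$ is a function of $\zeta_i'$. Apply Lemma~\ref{lem:tur} conditionally on $\zeta_i'$ and average. This gives
\begin{equation}\label{eq:tur}
(\E\phi_j)^2\le\tfrac12(e^\rho-1)\,\E\bigl(\phi_j-\tfrac12h_S(\zeta_j)\bigr)^2 .
\end{equation}
By \eqref{eq:Yi}, $\phi_j-\frac12h_S(\zeta_j)=\ip{\zeta_j}{X_S}+o(\Delta)$ uniformly. Moreover,
\begin{gather*}
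|\E\ip{\zeta_j}{X_S}|=\Bigl|\E\Bigl\langle\frac1n\sum_i\zeta_i,X_S\Bigr\rangle\Bigr|\le\sqrt{dR/n},\\
\E\ip{\zeta_j}{X_S}^2\le R_S+R\,\E\Bigl\|\frac1n\sum_i\zeta_i\zeta_i^\top-I_d\Bigr\|_F\le R_S+\frac{Rd}{\sqrt n}.
\end{gather*}
The second line uses that the risk is at most $R$ conditionally on all the directions. As $R=O(\Delta^2)$, \eqref{eq:tur} becomes
\begin{equation}\label{eq:fixed}
(\E h_S(\zeta_1))^2\le2(e^\rho-1)R_S+o(\Delta^2).
\end{equation}

(i) Let $\zeta_i$ be uniform on the sphere of radius $\sqrt d$. Then $\E h_S(\zeta_1)\ge\sqrt{c_d}\,\Lambda_S$ by Lemma~\ref{lem:width}. Sum \eqref{eq:fixed} over $S$ and use \eqref{eq:facts}.

(ii) Work in an orthonormal basis that diagonalizes every $M_tM_t^\top$. The objective in \eqref{eq:W} then depends only on the diagonals of the $G_S$, so we may take them diagonal. Let $\zeta_i$ have independent uniform signs as coordinates. Then $h_S(\zeta_i)=\Lambda_S$ identically, and we conclude as in (i).

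(iii) Fix $\delta>0$. By the uniform law of large numbers on the sphere, there are unit vectors $u_1,\dots,u_m$ with
\[
\frac1m\sum_{k=1}^m|\ip{u_k}y|\le\bigl(\sqrt{c_d/d}+\delta\bigr)\|y\|\qquad\text{for all }y .
\]
Let $H_k=u_ku_k^\top+\delta^2I_d$ and $\Pi_0=I_d$. Define recursively
\[
A^{(k)}=\frac1{a_k}\bigl(\Pi_{k-1}^{-1}H_k\Pi_{k-1}^{-\top}\bigr)^{1/2},\qquad\Pi_k=\Pi_{k-1}A^{(k)},
\]
where the integer $a_k\ge1$ is large enough that $0\prec A^{(k)}\preceq I_d$. Then $\Pi_k\Pi_k^\top=H_k/a_k^2$.

Choose an integer $\ell\ge1/\delta$ and let $T=1+\ell\sum_ka_k$. Let the list $A_{T-1},\dots,A_1$ consist of $m$ consecutive blocks, the $k$-th being $A^{(k)}$ followed by $\ell a_k-1$ identities. Set $A_0=I_d$. With unit steps and linear losses, these Jacobians arise from $g_t^{\rm reg}(\theta)=(I_d-A_t)\theta$, the gradient of a convex quadratic.

Now $P_{T-1}=I_d$, and for each $k$ a block of $\ell a_k$ of the remaining $P_t$ equals $\Pi_k$. Hence $\sum_ts_t\ge\Delta\ell m$, while
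\[
\sum_t\|M_t^\top y\|=\Delta\Bigl(\|y\|+\ell\sum_k\sqrt{y^\top H_ky}\Bigr)\le\Delta\ell m\bigl(\sqrt{c_d/d}+3\delta\bigr)\|y\| .
\]
So $\Sigma=(\sqrt{c_d/d}+3\delta)^2\,V I_d$ is admissible. Since $V=W$, Proposition~\ref{prop:upper} gives $\limsup\Risk/W\le(\sqrt{c_d}+3\delta\sqrt d)^2$. This is below $c$ for small $\delta$.
\end{proof}

\subsection{Proofs: finite samples}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The bound is trivial if $\rho>2d$, because $\kappa\ge d^{-1/2}$. So assume $\rho\le2d$. We may also assume $R\le W$. Take $\zeta_i\sim\mathcal N(0,I_d)$ and $\mu\sim\mathcal N(0,\tau^2I_d)$, and put $\bar h_S=\E h_S(\zeta_1)$.

Since $\E[\zeta_i\mid w_i]=w_i/(1+\tau^2)$ and $h_S$ is homogeneous,
\[
\E\ip{\zeta_i}{x_S(w_i)}=\bar h_S/\sqrt{1+\tau^2}.
\]
Given all the directions, $\sum_i\zeta_i$ is independent of $X_S$ and has conditional mean $\sum_iw_i/(1+n\tau^2)$. This mean has second moment $dn/(1+n\tau^2)\le d/\tau^2$. Therefore
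\[
|\E\ip{\zeta_j}{X_S}|\le\sqrt{dR_S}/(n\tau).
\]
On the other hand, Lemma~\ref{lem:channel}, applied conditionally on the draws other than $\zeta_i$, and \eqref{eq:Yi} give
\[
\E\phi_i\le\sqrt{\psi\rho/2}\,\bigl(\sqrt{R_S}+\lambda_S/2+K\Delta\epsilon^2\bigr).
\]
Expanding $\E\phi_j$ by \eqref{eq:Yi} and combining the three displays, we obtain
\begin{equation}\label{eq:finite}
\frac{\bar h_S}{\sqrt{1+\tau^2}}\le\Bigl(\sqrt{2\rho\psi}+\frac{2\sqrt d}{n\tau}\Bigr)\sqrt{R_S}+\sqrt{\frac{\rho\psi}2}\,\lambda_S+K\Delta\sqrt d\,\epsilon^2 .
\end{equation}

By \eqref{eq:order}, $\sqrt{2\rho W}\ge\Delta\sqrt d/K$. Together with \eqref{eq:facts} and Lemma~\ref{lem:width}, this gives
\[
\Bigl(\sum_S\lambda_S^2\Bigr)^{1/2}\le\kappa\sqrt{2\rho W},\qquad\Bigl(\sum_S\bar h_S^2\Bigr)^{1/2}\ge\max\{\sqrt{2/\pi},1-\kappa\}\sqrt{2\rho W}.
\]
Take Euclidean norms over $S$ in \eqref{eq:finite} and divide by $\sqrt{2\rho\psi W}$. With $\omega=d/(\rho n^2)$, and using $(1+\tau^2)^{-1/2}\ge1-\tau^2/2$, we get
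\[
\frac{\max\{\sqrt{2/\pi},1-\kappa\}}{\sqrt\psi}-\frac{\tau^2}2\le\sqrt{\frac RW}+\frac{\sqrt{2\omega}}\tau+\kappa\sqrt{\frac\rho2}+K\epsilon^2 .
\]
Choose $\tau=\omega^{1/6}$ and note that $\frac12+\sqrt2<2$.
\end{proof}

\section{Proofs of the results in Section \ref{sec:cons}}

\begin{proof}[Proof of Corollary \ref{cor:full}]
Proposition~\ref{prop:sched} gives $J^\star/W\to1$. Parts (i) and (ii) follow from the results of Section~\ref{sec:minimax}. Suppose the last iterate were $\rho'$-zCDP along a subsequence. Assumption (A4) eventually holds at $\rho'$, because $n\gg d$. Theorem~\ref{thm:high} at that budget then gives $J^\star\ge(1-o(1))(\rho/\rho')W$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adapt}]
Draw a public uniform unit vector $u$. Run DP-SGD $T+1$ times, with charge $\epsilon\rho/(T(T+1))$ at every step. In run $t<T$, also add $\epsilon u$ to the gradient at step $t$. Denote the final iterates by $\theta^{(0)},\dots,\theta^{(T)}$, and set
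\[
\hat s_t=\frac{\|\theta^{(t)}-\theta^{(T)}\|}\epsilon,\qquad\hat p_t=\frac{\hat s_t}{\sum_k\hat s_k},\qquad\hat q_t=(1-\epsilon)\rho\Bigl((1-\nu)\hat p_t+\frac\nu T\Bigr).
\]
Finally run DP-SGD with charges $\hat q$ and fresh noise. Adaptive composition gives $\rho$-zCDP.

The Gaussian perturbations of the pilot runs have $L^4$ norm at most $K\sigma/\sqrt\epsilon\le K\epsilon^{3/2}$. By Lemma~\ref{lem:lin}, $\E|\hat s_t-\eta_t\|P_tu\||\le K\sqrt\epsilon$ on $\Dn$. The variable $\|P_tu\|^2$ has mean $\|P_t\|_F^2/d$ and variance at most $2\|P_t\|^4/d$. Hence $\hat s_t-s_t/(\Delta\sqrt d)\to0$ in probability, uniformly on $\Dn$.

Since $\sum_ks_k\ge\eta_{T-1}\Delta\sqrt d$, with probability tending to one we have $|\hat p_t-s_t/\sum_ks_k|\le\nu/T$ for all $t$. On that event $F(\hat q)\le V/((1-\epsilon)(1-\nu))$. In all cases $F(\hat q)\le K\sigma^2/\nu$. Eventually $\hat q_t\ge\epsilon\rho/T$, and \eqref{eq:JF}, applied conditionally on $\hat q$, completes the proof.
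\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mini}]
Let $\Lambda_*=\max_S\sum_{t\in S}s_t$, so that $\Lambda_*^2\le2\rho W$. Summing over records gives $b\sum_ts_t\le N\Lambda_*$, which proves the first inequality. The charges $q_t=\rho s_t/\Lambda_*$ satisfy the per-record constraints. Approximating any zero charges by positive ones, we get $V_{\rm rec}\le\Lambda_*\sum_ts_t/(2\rho)\le(N/b)W$.

Suppose that all $M_t$ are equal, with Frobenius norm $s$, and that every record is used $Tb/N$ times. Then every feasible $(G_S)$ gives $W=(Tbs/N)^2/(2\rho)=(b/N)^2V$. Summing the per-record constraints gives $\sum_tq_t\le N\rho/b$, so $V_{\rm rec}\ge(b/N)V$. Both bounds are thus attained.

In the cyclic case, $M_t=M_{t+1}A_{t+1}$ gives $M_tM_t^\top\preceq M_{t+1}M_{t+1}^\top$. So $\|G^{1/2}M_t\|_F$ is nondecreasing in $t$ for each $G\succeq0$. Every pattern can be translated forward in time into $S^*=\{T-1,T-1-m,\dots\}$. Minkowski's inequality now gives
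\[
\sqrt{2\rho W}\le\max_{(G_S)}\Bigl(\sum_S\Bigl(\sum_{t\in S^*}\|G_S^{1/2}M_t\|_F\Bigr)^2\Bigr)^{1/2}\le\sum_{t\in S^*}s_t .
\]
The reverse inequality is contained in \eqref{eq:order}.
\end{proof}

\end{document}
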